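# The Price of Hierarchy in Simulation Selection Problems

Claude

*Autonomous unpublished manuscript*

Section A describes the simulation selection problem of Chick and Gans (2009) and its hierarchical policies, which fix a stopping rule for each alternative and then schedule the alternatives by their Gittins indices. Chick and Gans show numerically that the natural policy of this kind, due to Glazebrook (1979), can be suboptimal. We ask how much it can lose, and whether other stopping rules would lose less.

Section B gives the answers. With $k$ normal alternatives, Glazebrook's policy always earns at least the fraction $2^{k-1}/(2^k-1)$ of the optimal expected reward, whatever the priors, variances, sampling costs and discount rate. For every $k$, no choice of stopping rules has a better guarantee that is valid from all initial states.

Section B also gives two ways around this limit. Tuning the rules to the initial state, through one shared number, secures $3/4$ of the optimum. When delay is the only cost and the discount rate per replication tends to zero, a closed-form rule secures $0.85$ without tuning. In that regime no rule secures $0.865$, and the guarantee of Glazebrook's rule tends to $1/2$.

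Section C contains the proofs, and Section D discusses extensions. Section E verifies a numerical inequality used in the proofs. Section F summarizes the resulting procedure.

## A. Background: Stoppable Bandits and the Simulation Selection Problem

This section defines the problem, recalls how a hierarchical policy is evaluated, and reviews the guarantees that are already available.

### A.1. The Simulation Selection Problem

There are $k$ independent alternatives. Alternative $i$ has an unknown expected net present value $\theta_i$. A replication of it takes one period, costs $c_i\ge0$, and returns a conditionally independent $\mathrm{Normal}(\theta_i,\sigma_i^2)$ output, with $\sigma_i>0$ known. The discount factor is $\Delta=e^{-\delta}\in(0,1]$. When $\Delta=1$, as in Chick and Frazier (2012), we require every $c_i>0$. We drop the subscript $i$ when discussing one alternative.

An alternative is in state $x=(\mu,t)\in\mathbb R\times(0,\infty)$ when $\theta\sim\mathrm{Normal}(\mu,\sigma^2/t)$. A replication moves it to
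$$x'=(\mu+s_tZ,\ t+1),\qquad s_t=\sigma/\sqrt{t(t+1)},$$
where $Z$ is standard normal. We write $x_n=(\mu_n,t+n)$ for the state after $n$ replications, and $\Psi(y)=\mathrm E(Z-y)^+$.

In each period the analyst simulates one alternative, or stops and implements one for the expected reward $\mu_i$, or stops and does nothing for the reward $0$. Let $V^*(\mathbf x)$ be the optimal expected discounted reward, net of sampling costs, from the joint state $\mathbf x$.

### A.2. Hierarchical Policies

Fix Borel *stopping sets* $\mathbf S=(S_1,\dots,S_k)$. Let $V^{\mathbf S}(\mathbf x)$ be the optimal value when alternative $i$ may be implemented only in $S_i$ and simulated only outside $S_i$. Any policy that gives each alternative an index and an action as functions of its own state obeys such a restriction, so it earns at most the corresponding $V^{\mathbf S}$.

Consider one alternative together with a retirement reward $M\ge0$. Its optimal value satisfies
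$$\phi(x,M)=\max\{M,\ \mu,\ Q(x,M)\},\qquad Q(x,M)=-c+\Delta\,\mathrm E\,\phi(x',M).\tag{1}$$
Under the restriction imposed by $S$, and with $Q^S$ defined analogously,
$$\phi^S(x,M)=\begin{cases}\max\{M,\mu\},&x\in S,\\ \max\{M,Q^S(x,M)\},&x\notin S.\end{cases}\tag{2}$$
Define $G(x)=\min\{M\ge0:\phi(x,M)=M\}$, and define $G^S$ from $\phi^S$ in the same way. The latter is the Gittins index of the restricted alternative, expressed as a lump sum and truncated at zero.

Both values are convex in $M$, have slopes in $[0,1]$, and equal $M$ for large $M$. Their right derivatives are therefore the distribution functions of random variables $W(x)\in[0,G(x)]$ and $W^S(x)\in[0,G^S(x)]$, and
$$\phi(x,M)=\mathrm E\max\{W(x),M\},\qquad \phi^S(x,M)=\mathrm E\max\{W^S(x),M\}.\tag{3}$$
We take these variables to be independent across alternatives.

**LEMMA 1** (Whittle 1980, Brown and Smith 2013, adapted). *For all $\mathbf x$ and $\mathbf S$,*
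$$V^*(\mathbf x)\le \mathrm E\max_iW_i(x_i),\qquad V^{\mathbf S}(\mathbf x)=\mathrm E\max_iW_i^{S_i}(x_i).$$
*The value $V^{\mathbf S}$ is attained by acting on an alternative with the largest $G_i^{S_i}$, and doing nothing once all of these indices are zero.*

We call that policy the *hierarchical policy* for $\mathbf S$. Section C includes a short proof, because rewards here are unbounded.

The states in which implementation is optimal against a retirement reward $m\ge0$ form the set
$$S(m)=\{x:\phi(x,m)=\mu\}.$$
*Glazebrook's policy* is the hierarchical policy with $S_i=S_i(0)$. Each alternative uses the rule that would be optimal if doing nothing were its only competitor. Section D.2 treats the variant in which the do-nothing option is left out of the individual problems.

### A.3. Earlier Work

Glazebrook (1979) gives a sufficient condition for individually optimal stopping rules to be jointly optimal. Chick and Gans (2009, Appendix A.3) find numerically that it fails for simulation selection. Hay et al. (2012) show that a related selection problem need not have an optimal index policy. Chick et al. (2026) give a recent account of the area. We know of no earlier worst-case analysis of Glazebrook's policy for this problem.

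In the literature on Pandora's box, hierarchical policies are called committing policies. When one inspection reveals everything, the best of them earns $4/5$ of the optimum (Guha et al. 2008). For general undiscounted inspection processes, Bowers et al. (2025) obtain $1/2$ with an online policy, and Chawla et al. (2025) obtain $1-1/e$ with a committing one.

A better constant is implicit in (3). Visiting the alternatives one at a time earns the value of optimally stopping the sequence $W_1,W_2,\dots$, so order-selection prophet inequalities apply. Their sharp constant is the $0.7454\ldots$ of Hill and Kertz (1982); see Peng and Tang (2026) and arXiv:2612.23684. All of these policies are tailored to the initial state.

We borrow the form (3) of Whittle's bound, and the idea of composing one-alternative inequalities, from Scully and Doval (2024) and Chawla et al. (2024). Setting one threshold at a quantile of a maximum goes back to Samuel-Cahn (1984). Bowers et al. (2025) also explore each alternative optimally against a threshold.

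## B. Worst-Case Guarantees for Hierarchical Policies

### B.1. The Exact Guarantee with $k$ Alternatives

Theorem EC.1 of Chick and Gans (2009) suggests why a factor of two should appear. In their diffusion model with $c=0$, implementation is optimal when $\mu\ge b(t)$, and $\mu+b(t)$ is the Gittins index of the Bayesian bandit with the same posterior. That index is thus at most $2\mu$ on the stopping set. The next lemma gives a bound of this kind in discrete time, with both sampling costs and discounting.

**LEMMA 2.** *If $m\ge0$ and $x=(\mu,t)\in S(m)$, then $G(x)\le2\mu-m$.*

**LEMMA 3.** *Let $m\ge0$, and let $S\subseteq S(m)$ satisfy $\phi^S(\cdot,m)=\phi(\cdot,m)$. Let $I$ be an independent variable that equals $0$ or $1$ with equal probability. Then, for all $x$ and $r\ge0$,*
$$\mathrm E\big(W(x)-m-r\big)^+\le \mathrm E\big(2I\,(W^S(x)-m)^+-r\big)^+.\tag{4}$$

In words, above the level $m$, the freedom to override the stopping rule is worth no more than one double-or-nothing bet. Define
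$$\rho_k=\frac{2^{k-1}}{2^k-1},\qquad\text{so that}\quad \rho_1=1,\quad\rho_2=\tfrac23,\quad\rho_3=\tfrac47,\quad\rho_k\downarrow\tfrac12 .$$

**THEOREM 1.** *For all parameters and all $\mathbf x$, Glazebrook's policy earns at least $\rho_kV^*(\mathbf x)$.*

Glazebrook's policy implements too early, so one might hope to improve on $\rho_k$ by raising its boundaries. Sampling costs prevent this.

**LEMMA 4.** *Suppose that $0<c<\Delta s_t\Psi(0)$. If $\phi^S((\mu,t+1),0)<\phi((\mu,t+1),0)$ for a set of $\mu$ of positive Lebesgue measure, then some state $x$ has $\phi^S(x,0)=0<\phi(x,0)$.*

Thus a departure from individual optimality forfeits the whole value of some marginally profitable study.

**THEOREM 2.** *For every $k\ge1$ and $\varepsilon>0$, there are common parameters $\sigma$, $c>0$ and $\Delta<1$ with the following property. For any stopping sets $\mathbf S$, some initial state has $V^*(\mathbf x)>0$ and $V^{\mathbf S}(\mathbf x)\le(\rho_k+\varepsilon)V^*(\mathbf x)$.*

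The worst-case ratio of Glazebrook's policy is therefore exactly $\rho_k$, and that policy is minimax among hierarchical policies for every $k$.

### B.2. Stopping Rules That Are Tuned to the Initial State

In Theorem 2 the stopping sets are chosen before the initial state. Suppose now that they may depend on it. Let $q_k=(2^{1-1/k}-1)^k$, and set
$$m=\min\Big\{y\ge0:\ \prod_i\mathrm P\big(W_i(x_i)\le y\big)\ge q_k\Big\}.\tag{5}$$
Each factor is a right derivative of a one-alternative value function. Let
$$S^\circ(m)=\{x:\mu\ge m,\ \mu>Q(x,m)\},$$
which differs from $S(m)$ only in breaking ties in favor of simulation.

**THEOREM 3.** *For all parameters, $k\ge2$ and $\mathbf x$, there are sets $S_i\in\{S_i(m),S_i^\circ(m)\}$ with*
$$V^{\mathbf S}(\mathbf x)\ge(1-q_k)V^*(\mathbf x)\ge\tfrac34V^*(\mathbf x).$$

For $k=2,3,10$, the guarantee exceeds $0.828$, $0.797$ and $0.762$, respectively. Its limit of $3/4$ is slightly above what prophet inequalities can give uniformly in $k$. We do not claim that it is sharp.

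### B.3. A Closed-Form Rule When Delay Is the Only Cost

Now let every $c_i=0$ and $\delta>0$, so that Lemma 4 no longer applies. For a given $\delta$, a *rule* assigns a stopping set to each $\sigma$. Its *guarantee* is the infimum of $V^{\mathbf S}/V^*$ over all $k$, variances and initial states. The *level rule* is
$$S=\big\{(\mu,t):\ t\mu\ge1.55\,\sigma/\sqrt{2\delta}\big\}.\tag{6}$$
Here $t\mu$ is the running sum of the outputs, including the contribution of the prior. The boundary is $1.55$ times the large-$t$ asymptote of the one-alternative diffusion boundary (Chang and Lai 1987; Chick and Gans 2009, Theorem 2).

**THEOREM 4.** *Suppose that there are no sampling costs.*

*(a) For every $\delta>0$, the guarantee of the level rule is at least $0.85\exp(-2\delta-2\sqrt{\delta/\pi})$.*

*(b) For all sufficiently small $\delta$, every rule has a guarantee below $0.865$.*

*(c) The guarantee of Glazebrook's rule tends to $1/2$ as $\delta\to0$.*

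With 20-minute replications and a 10% annual discount rate, the bound in (a) exceeds $0.848$. The exact constant between $0.85$ and $0.865$ remains undetermined.

## C. Mathematical Proofs

The martingale $\mu_n$ is bounded in $L^2$, so standard optimal stopping theory applies (Chow et al. 1971). Equations (1) and (2) hold, $\phi$ is the increasing limit of value iteration from $\max\{M,\mu\}$, and it is optimal to stop when $\phi$ first equals $\max\{M,\mu\}$. In particular, $\phi^{S(m)}(\cdot,m)=\phi(\cdot,m)$. We use five further facts.

**(P1)** Free and perfect information gives $\phi(x,M)\le\mathrm E\max\{M,\theta\}$. Hence $Q(x,M)\le-c+\Delta\mathrm E\max\{M,\theta\}$, and $G^S\le G<\infty$.

**(P2)** The function $\phi$ is convex and nondecreasing in $\mu$, and nonincreasing in $t$. Value iteration preserves these properties because $s_t$ decreases.

**(P3)** If $s_t\Psi(0)<c+(1-\Delta)M$, then $\phi(x,M)=\max\{\mu,M\}>Q(x,M)$. Indeed, $\mathrm E\max\{\mu+s_tZ,M\}\le\max\{\mu,M\}+s_t\Psi(0)$, so value iteration makes no change at $t$ or later.

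**(P4)** Suppose that $f\ge\phi(\cdot,M)$ on $S$, and that $f(x)\ge\max\{M,\mu,-c+\Delta\mathrm Ef(x')\}$ off $S$. Then $f\ge\phi(\cdot,M)$ everywhere, because $f$ dominates each iterate by induction.

**(P5)** Let $(A_i)$ and $(A_i')$ be two families of independent nonnegative variables with $\mathrm E(A_i-r)^+\le\mathrm E(A_i'-r)^+$ for all $r\ge0$. Then $\mathrm E\max_iA_i\le\mathrm E\max_iA_i'$. To see this, replace one variable at a time, conditioning on the maximum of the others.

**Proof of Lemma 1.** Let $U(\mathbf x)=\mathrm E\max_iW_i(x_i)$ and $Y_i=\max_{j\ne i}W_j(x_j)$, with an empty maximum equal to $0$. By (3), $U(\mathbf x)=\mathrm E\phi_i(x_i,Y_i)$ for each $i$. Averaging (1) over $M=Y_i$ shows that $U$ is at least $0$, $\mu_i$ and $-c_i+\Delta\mathrm EU(\mathbf x')$, where $\mathbf x'$ results from simulating $i$.

Under any policy, $U$ therefore bounds the expected net reward of the first $n$ periods. Letting $n\to\infty$, with monotone convergence for costs and dominated convergence for rewards, gives $V^*\le U$. In the same way, (2) gives $V^{\mathbf S}\le U^{\mathbf S}:=\mathrm E\max_iW_i^{S_i}$.

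Now define $Y_i$ from the restricted variables, and let $i$ have the largest index $G_i^{S_i}>0$. Then $Y_i\le G_i^{S_i}$. For $M<G_i^{S_i}$, the permitted action attains the maximum in (2), and by continuity it also does so at $M=G_i^{S_i}$. The corresponding inequality for $U^{\mathbf S}$ is thus an equality. If all indices vanish, then $U^{\mathbf S}=0$.

Let $T$ be the time at which the index policy stops. It follows that $U^{\mathbf S}(\mathbf x)$ equals that policy's $n$-period reward plus a remainder. By (P1), the remainder lies between $0$ and $\Delta^n\mathrm E[\sum_i\theta_i^+;T\ge n]$, which vanishes in the limit if $\Delta<1$. If $\Delta=1$, the same identity bounds the expected sampling cost uniformly in $n$. Then $T<\infty$ almost surely, and the remainder again vanishes. □

**Proof of Lemma 2.** Note that $\mu\ge m$. Write $G=G(x)$, and suppose that $G>2\mu-m$. For $\mu<M<G$ we have $\phi(x,M)=Q(x,M)$, so $G=Q(x,G)$ by continuity.

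Let $\tau$ be the first $n\ge1$ with $\phi(x_n,G)=\max\{\mu_n,G\}$. This time is bounded, by (P3). With $X_n=\mu_n-\mu$ and $C_\tau=c\sum_{n<\tau}\Delta^n$,
$$G=\mathrm E\big[-C_\tau+\Delta^\tau\max\{\mu+X_\tau,G\}\big].\tag{7}$$
The event $\{\mu+X_\tau>G\}$ has positive probability, since otherwise the right side is at most $-c+\Delta G<G$.

For $1\le n<\tau$ we have $\phi(x_n,G)>G=\phi(x,G)$, so (P2) forces $X_n>0$. As $X$ is a martingale,
$$\mathrm E[\Delta^\tau X_\tau]=-(1-\Delta)\,\mathrm E\sum_{n<\tau}\Delta^nX_n\le0.\tag{8}$$
The process $-X$ has the same law and filtration as $X$. Because $\phi(x,m)=\mu$,
$$\mathrm E\big[-C_\tau+\Delta^\tau\max\{\mu-X_\tau,m\}\big]\le\mu.\tag{9}$$
Finally,
$$\begin{aligned}\max\{\mu+X_\tau,G\}&=X_\tau+(G-\mu)+\max\{\mu-X_\tau,\,2\mu-G\}\\&\le X_\tau+(G-\mu)+\max\{\mu-X_\tau,\,m\},\end{aligned}$$
with strict inequality when $\mu+X_\tau>G$. Substituting in (7), and using (8) and (9), gives $G<(G-\mu)\mathrm E\Delta^\tau+\mu\le G$. This is a contradiction. □

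**Proof of Lemma 3.** Put $M=m+r$ and $f(x)=\phi^S(x,m+r/2)+r/2$.

For $x\in S$, the convex function $\phi(x,\cdot)$ equals $\mu$ at $m$. By Lemma 2, it is the identity from $2\mu-m$ onward. When these two points are distinct, the chord between them has slope $1/2$. In either case, $\phi(x,M)\le\max\{\mu+r/2,M\}=f(x)$.

For $x\notin S$, equation (2) gives $f(x)\ge M$ and $f(x)\ge-c+\Delta\mathrm Ef(x')$. Also $f(x)\ge\phi^S(x,m)=\phi(x,m)\ge\mu$.

By (P4), $\phi(\cdot,M)\le f$. Subtracting $M$ and using (3) yields
$$\mathrm E(W-m-r)^+\le\mathrm E(W^S-m-r/2)^+,$$
whose right side equals that of (4). □

**Proof of Theorem 1.** Take $m=0$ and $S_i=S_i(0)$, and let $I_1,\dots,I_k$ be independent copies of $I$. Lemmas 1 and 3, with (P5), give
$$V^*\le2\,\mathrm E\max_iI_iW_i^{S_i}\le2\,\mathrm P(\text{some }I_i=1)\ \mathrm E\max_iW_i^{S_i}=2(1-2^{-k})V^{\mathbf S}.\qquad\square$$

**Proof of Lemma 4.** The function $\mu\mapsto Q((\mu,t),0)$ is continuous and nondecreasing. It tends to $-c$ as $\mu\to-\infty$, by (P1), and it is at least $-c+\Delta s_t\Psi(0)>0$ at $\mu=0$. Let $\underline\mu<0$ be its largest zero.

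The difference $Q-Q^S$ is $\Delta$ times a normal average of $\phi-\phi^S\ge0$ at $t+1$. By hypothesis, it is bounded away from zero for $\mu$ near $\underline\mu$. For $\mu$ slightly above $\underline\mu$, we therefore have $Q^S<0<Q$ and $\mu<0$. Equations (1) and (2) give the claim. □

**Proof of Theorem 2.** Let $\sigma=1$, $\Delta\in(s_2/s_1,1)$ and $c=s_2\Psi(d/s_2)$, with $d>0$ small enough that $c>s_3\Psi(0)$. Then $c<\Delta s_1\Psi(0)$, and (P3) applies for $t\ge3$. For $\mu>d$,
$$Q((\mu,2),0)=-c+\Delta\big(\mu+s_2\Psi(\mu/s_2)\big)<\mu.$$
Let $D=\{(\mu,2):d<\mu<d+d^2\}$.

First suppose that some $S_i$ misses $D$. On $D$ we have $\phi^{S_i}(\cdot,0)\le\max\{0,Q(\cdot,0)\}<\mu=\phi(\cdot,0)$. Start alternative $i$ in the state given by Lemma 4 with $t=1$. Start all others at $(-1,3)$, where $\phi(\cdot,0)=0$. Every $W_j^{S_j}$ then vanishes, so $V^{\mathbf S}=0<V^*$.

Otherwise, start each alternative $i$ at a point of $S_i\cap D$. No simulation is permitted, so $V^{\mathbf S}<d+d^2$. An unrestricted analyst can simulate the first $k-1$ alternatives once each, implementing or discarding each in turn, and keep the last as an unsimulated fallback. Hence $V^*\ge v_k$, where
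$$v_1=d,\qquad v_{j+1}=-c+\Delta\,\mathrm E\max\{d+s_2Z,\ v_j\}.$$
At $\Delta=1$, since $\Psi'(0)=-1/2$, induction gives
$$v_{j+1}=v_j+s_2\Psi\big((v_j-d)/s_2\big)-s_2\Psi(d/s_2)=d+v_j/2+O(d^2).$$
Thus $v_k=(2-2^{1-k})d+O(d^2)=d/\rho_k+O(d^2)$. Because $v_k$ is continuous in $\Delta$, it suffices to choose $d$ small and then $\Delta$ close to $1$. Neither choice depends on $\mathbf S$. □

Before proving Theorem 3, we deal with ties.

**LEMMA 5.** *Suppose that $c+(1-\Delta)m>0$. Then $S(m)$ and $S^\circ(m)$ both satisfy the hypotheses of Lemma 3, and in every state*
$$\mathrm P(W^{S(m)}<m)=\mathrm P(W<m),\qquad \mathrm P(W^{S^\circ(m)}\le m)=\mathrm P(W\le m).$$

**Proof of Lemma 5.** We show that $\phi^S$ and $\phi$ have the same value at $M=m$. We also show that they have the same left derivative there if $S=S(m)$ and $m>0$, and the same right derivative if $S=S^\circ(m)$. The argument is a backward induction on $t$.

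For large $t$, (P3) shows that both sets reduce to $\{\mu\ge m\}$, and that $\phi^S(x,M)=\phi(x,M)$ for $M$ near $m$. Suppose that the claim holds at $t+1$. By bounded convergence, $Q^S$ and $Q$ share their value and the relevant derivative at $t$.

Let $S=S(m)$. If $x\in S$, then $\phi=\mu=\phi^S$ on $[0,m]$. If $x\notin S$, then $\mu<\max\{m,Q(x,m)\}$, so $\phi=\max\{M,Q\}$ near $m$.

Let $S=S^\circ(m)$. If $x\in S$, then $\phi=\max\{M,\mu\}=\phi^S$ near $m$. If $x\notin S$, then $\mu\le\max\{m,Q(x,m)\}$, so $\phi=\max\{M,Q\}$ for $M\ge m$.

In both cases with $x\notin S$, comparison with $\phi^S=\max\{M,Q^S\}$ completes the step. □

**Proof of Theorem 3.** We first check that Lemma 5 applies. If $c_i=0$, then $\Delta<1$ and $\phi_i(\cdot,0)>0$. By (1), the right derivative $p(x)$ of $\phi_i(x,\cdot)$ at $0$ then satisfies $p(x)\le\Delta\mathrm Ep(x')$. This forces $p=0$, so (5) gives $m>0$. Thus $c_i+(1-\Delta)m>0$ for every $i$.

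Independently for each $i$, choose $S_i=S_i^\circ(m)$ with probability $\alpha$, and $S_i=S_i(m)$ otherwise. Let $H_i$ be the resulting mixture of the variables $W_i^{S_i}$, and let $H=\max_iH_i$. Each $H_i$ satisfies (4) in place of $W^S$.

By Lemma 5 and (5), $\mathrm P(H<m)\le q_k$ at $\alpha=0$, and $\mathrm P(H\le m)\ge q_k$ at $\alpha=1$. Take the smallest $\alpha$ for which the second inequality holds. If this $\alpha$ is positive, that inequality is an equality by continuity. In either case,
$$\mathrm P(H<m)\le q_k\le\mathrm P(H\le m).\tag{10}$$

Define $\psi(q)=2^{-k}(1+q^{1/k})^k$. Its binomial expansion shows that it is concave, and it has $\psi(q_k)=1/2$ and $\psi(1)=1$. Hence
$$2(1-\psi(q))\le\frac{1-q}{1-q_k}\qquad\text{for }q_k\le q\le1.$$
Hölder's inequality gives $\prod_i\frac12(1+\mathrm P(H_i\le y))\ge\psi(\mathrm P(H\le y))$. Combining these facts with Lemma 1, (4), (P5) and (10),
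$$\begin{aligned}V^*&\le m+2\,\mathrm E\max_iI_i(H_i-m)^+\\&=m+2\int_m^\infty\Big[1-\prod_i\frac{1+\mathrm P(H_i\le y)}2\Big]dy\\&\le m+\frac1{1-q_k}\int_m^\infty\mathrm P(H>y)\,dy\ \le\ \frac{\mathrm EH}{1-q_k}.\end{aligned}$$
The last step uses $\mathrm P(H>y)\ge1-q_k$ for $y<m$. By Lemma 1, $\mathrm EH$ is the average of $V^{\mathbf S}$ over the random choices, so some choice earns at least $\mathrm EH$. Finally, $\psi(q)\ge\sqrt q$ gives $q_k\le1/4$. □

**Proof of Theorem 4.** We first introduce standardized coordinates and a comparison function. Put
$$u_t=\frac{\sigma}{t\sqrt{2\delta}},\qquad z=\frac{\mu}{u_t},\qquad K=1.55,$$
so that the level rule is $\{z\ge K\}$. For a fixed initial $t$, the process $w_n=\mu_n/u_t$ starts at $z$ and has independent centered normal increments. Their variances are $2\delta t^2/((t+n)(t+n+1))\le2\delta$, and $w_n$ has variance $2\delta nt/(t+n)$.

For $M>0$, define $a(M)=\sqrt{1+M^2}-\operatorname{arsinh}(1/M)$ and
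$$f_M(w)=\begin{cases}M,&w\le a(M),\\ M\cosh(w-a(M)),&a(M)<w<\sqrt{1+M^2},\\ w,&w\ge\sqrt{1+M^2}.\end{cases}$$
This function is convex and continuously differentiable, and it dominates $\max\{M,w\}$. It has $f_M''\le f_M$ almost everywhere, with equality on the middle interval. By Itô's formula, $e^{-r}f_M(w+B_{2r})$ is a supermartingale for a standard Brownian motion $B$. So $\Delta^nf_M(w_n)$ is one as well, and $\phi(x,Mu_t)\le u_tf_M(z)$.

The function $a$ increases from $-\infty$ to $\infty$; let $g$ be its inverse. Taking $M=g(z)$ gives
$$G(x)\le u_t\,g(z).\tag{11}$$
Since $a'(M)=\sqrt{1+M^2}/M>a(M)/M$, the ratio $z/g(z)$ is increasing.

*Part (a).* Let $\rho$ be the claimed guarantee. It suffices to prove
$$\mu\ge\rho\,G(x)\ \text{ on }S,\qquad \phi^S(x,0)\ge\rho\,\mu\ \text{ off }S.\tag{12}$$
Indeed, given (12), the function $f=\phi^S(\cdot,\rho M)/\rho$ is at least $\max\{G,M\}\ge\phi(\cdot,M)$ on $S$, and it meets the conditions of (P4) off $S$. Thus $\mathrm E(W-M)^+\le\mathrm E(W^S/\rho-M)^+$ for all $M\ge0$. Lemma 1 and (P5) then give $V^*\le V^{\mathbf S}/\rho$.

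Because $a(1.82)=1.5516\ldots>K$, inequality (11) gives $\mu/G\ge1.55/1.82>0.85$ on $S$. This is the first half of (12).

For the second half we may assume that $0<z<K$. Let $z_n=\mu_n/u_{t+n}$ and $T=\inf\{n:z_n\ge K\}$, with $\Delta^\infty=0$. Simulating until $T$ and then implementing shows that $\phi^S(x,0)\ge\mathrm E[\Delta^T\theta]$.

Given $\eta=\theta/(\sigma\sqrt{2\delta})$, the process $z_n$ is a random walk with $\mathrm{Normal}(2\delta\eta,2\delta)$ steps. Call its law $\mathrm P_\eta$. Its likelihood ratio with respect to $\mathrm P_0$ is $\exp(\eta(z_n-z)-\delta\eta^2n)$, and the prior density of $\eta$ is proportional to $\exp(\eta z-t\delta\eta^2)$. Write $R=\sqrt{1+\eta^2}$ and pair $\eta$ with $-\eta$. For one constant $A>0$,
$$\begin{aligned}\mathrm E[\Delta^T\theta]&=A\int_0^\infty\eta e^{-t\delta\eta^2}\,\mathrm E_0\big[e^{-\delta R^2T}\sinh(\eta z_T)\big]\,d\eta,\\ \mu&=A\int_0^\infty\eta e^{-t\delta\eta^2}\sinh(\eta z)\,d\eta.\end{aligned}$$

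We compare the integrands for each $\eta>0$. The time $T$ is finite under both $\mathrm P_0$ and $\mathrm P_R$, and a change of measure gives
$$\frac{\mathrm E_0[e^{-\delta R^2T}\sinh(\eta z_T)]}{\sinh(\eta z)}=\mathrm E_R\exp\Big(-\int_z^{z_T}\big(R-\eta\coth\eta v\big)\,dv\Big).\tag{13}$$
By Lemma 6 of Section E, the integral over $[z,K]$ is at most $0.162$. The integral over $[K,z_T]$ is at most $(R-\eta)(z_T-K)$.

Let $\xi$ be one step under $\mathrm P_R$. Normal distributions have decreasing mean residual life, so conditioning on $T$ and $z_{T-1}$ gives
$$\mathrm E_R(z_T-K)\le\mathrm E[\xi\mid\xi\ge0]\le\mathrm E[\xi\mid\xi\ge2\delta R]=2\delta R+2\sqrt{\delta/\pi}.$$
We have $R-\eta\le R(R-\eta)\le1$ and $e^{-0.162}>0.85$. By Jensen's inequality, (13) is at least $\rho$. This proves (12).

*Part (b).* Suppose that rules with guarantee at least $0.865$ exist along a sequence $\delta\to0$, and fix $\sigma=1$.

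With $k$ copies of a state $x$, visiting the copies in turn earns $v_k$, where $v_0=0$ and $v_{j+1}=\phi(x,v_j)$. This sequence increases to the smallest fixed point of $\phi(x,\cdot)$, which is $G(x)>0$. If $x\in S$, the hierarchical policy earns $\mu^+$. Hence
$$\text{the guarantee of a rule is at most }\mu^+/G(x)\text{ for every }x\in S.\tag{14}$$

Let $K_1=a(1.9)=1.6424\ldots$, for which $K_1/g(K_1)<0.8645$ and $K_1e^{1-K_1}<0.864$. We claim that, for small $\delta$ in the sequence, $S$ has no state with $t\ge\delta^{-2}$ and $z\le K_1$.

Otherwise there are such states along a subsequence. By (14) they have $z>0$, so we may assume that $z\to z_*\in[0,K_1]$. Choose $M$ with $z_*/0.865<M<g(z_*)$. Then $z_*$ lies in $(a(M),\sqrt{1+M^2})$. Consider stopping when $w_n$ leaves this interval.

Realize $w_n$ as $z+B_{2\delta nt/(t+n)}$. As $\delta\to0$, the exit position and $\delta$ times the exit time converge almost surely to the exit position and time of $r\mapsto z_*+B_{2r}$. The limiting expected discounted reward is $f_M(z_*)>M$. By Fatou's lemma, $\phi(x,Mu_t)>Mu_t$ for small $\delta$. Then $\mu/G(x)<z/M<0.865$, which contradicts (14) and proves the claim.

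Now take a single alternative with $t=\delta^{-2}$ and $\mu=u_t$, so that $V^*\ge u_t$. By the claim, implementation at a time $n\le\delta^{-3/2}$ requires
$$w_n=z_n\,\frac{t}{t+n}\ge K_\delta:=\frac{K_1}{1+\sqrt\delta}.$$
For $w\ge K_\delta\ge1$ we have $w\le K_\delta e^{w-K_\delta}$. Since $\Delta^ne^{w_n}$ is a supermartingale that starts at $e$,
$$\frac{V^S}{V^*}\le K_\delta e^{1-K_\delta}+\sum_{n>\delta^{-3/2}}e^{-\delta n}\big(1+\sqrt{2\delta n}\big).$$
The right side tends to $K_1e^{1-K_1}<0.865$, a contradiction.

*Part (c).* Theorem 1 gives the lower bound. For the upper bound, let $\sigma=t=1$ and define $\mu>0$ by $\Delta(\mu+\Psi(\mu))=\mu$. Then $\mu\to\infty$ as $\delta\to0$, and (P1) shows that $x=(\mu,1)\in S(0)$.

Fix $\kappa\in(0,1)$, and fix $n$ with $r=\sqrt{n/(n+1)}>\kappa$. Taking exactly $n$ replications against $M=(1+\kappa)\mu$ earns $\Delta^n(M+r\Psi(\kappa\mu/r))$. This exceeds $M$ for small $\delta$, because
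$$M(\Delta^{-n}-1)\sim(1+\kappa)\,n\,\Psi(\mu)=o\big(\Psi(\kappa\mu/r)\big).$$
Thus $G(x)>(1+\kappa)\mu$. Apply (14), and let $\kappa\uparrow1$. □

## D. Extensions

### D.1. Unknown Variances

The proof of Theorem 1 uses the known-variance model only in Lemma 2. Suppose that the priors are normal-gamma, with more than one degree of freedom for each $\theta_i$, so that $\mathrm E\sup_n|\mu_n|<\infty$. Reflecting all future outputs about the current mean preserves their predictive law and filtration, and it changes the sign of $X_n$. Inequality (9) therefore holds for every bounded $\tau$.

For $m=0$, use the identity $\max\{\mu+X_\tau,2\mu\}=(\mu+X_\tau)+(\mu-X_\tau)^+$. If $\Delta=1$, the first term has mean $\mu$. If $c=0$, its expected discounted value is at most $\phi(x,0)=\mu$. In both cases (9) gives $G\le2\mu$ on $S(0)$. Theorem 1 thus holds with unknown variances when there is either no discounting or no sampling cost.

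Some restriction on the priors is needed. Suppose that $c_i=0$, and that one replication reveals $\theta_i$, which equals $1/p$ with probability $p$ and $0$ otherwise. Glazebrook's policy implements at once and earns $1$. Simulating everything earns $\Delta^k(1-(1-p)^k)/p$, which tends to $k$ as $\Delta\to1$ and $p\to0$.

### D.2. Individual Problems without the Do-Nothing Option

Chick and Gans (2009) define the individual rules from a problem whose only actions are to simulate and to implement. These rules coincide with $S(0)$ when $c=0$.

With a common cost $c>0$ and $\Delta<1$, put $\bar c=c/(1-\Delta)$. Removing the costs and adding $\bar c$ to every terminal reward raises the value of each policy by $\bar c$. Their rule becomes $S(0)$ in the shifted problem, and doing nothing becomes a known alternative worth $\bar c$. Including that constant in the maxima in the proof of Theorem 1 gives $V^*+\bar c\le2(V^{\mathbf S}+\bar c)$.

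## E. Computational Issues

The proof of Theorem 4(a) uses one bound over a continuum of parameters. This section reduces it to a short table of elementary function values.

**LEMMA 6.** *Let $K=1.55$ and $R=\sqrt{1+\eta^2}$. For all $\eta>0$ and $0<z<K$,*
$$J(\eta,z):=\int_z^K(R-\eta\coth\eta v)\,dv\le0.162.$$

**Proof of Lemma 6.** For $\eta\ge5$, we have $J\le K(R-\eta)\le K/(2\eta)\le0.155$.

The integrand increases in $v$ and vanishes at $z_\eta=\operatorname{arsinh}(\eta)/\eta\le1$. The maximum over $z$ is therefore
$$J^*(\eta)=(K-z_\eta)R-\log\frac{\sinh\eta K}{\eta},$$
with limits taken at $\eta=0$. Since $z_\eta$ decreases, $K-z_\eta\le K-z_5<1.09$ for $\eta\le5$.

The expansion
$$\eta\coth\eta v=\frac1v+\sum_{n\ge1}\frac{2v\eta^2}{v^2\eta^2+n^2\pi^2}$$
shows that $J(\eta,z)-(K-z)R$ is convex in $\eta^2$. On an interval $[\eta_1,\eta_2]$, the function $R$ exceeds its chord in $\eta^2$ by $(R-R_1)(R_2-R)/(R_1+R_2)$. Taking $z=z_\eta$, we obtain for $\eta_1\le\eta\le\eta_2\le5$ that
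$$J^*(\eta)\le\max\{J^*(\eta_1),J^*(\eta_2)\}+1.09\,\frac{(R_2-R_1)^2}{4(R_1+R_2)}.\tag{15}$$
The table lists upper bounds for these quantities.

| $[\eta_1,\eta_2]$ | $J^*(\eta_1)$ | $J^*(\eta_2)$ | Last term of (15) | Right side of (15) |
|---|---|---|---|---|
| [0, 1] | 0.1118 | 0.1349 | 0.0194 | 0.1543 |
| [1, 1.5] | 0.1349 | 0.1417 | 0.0128 | 0.1545 |
| [1.5, 2] | 0.1417 | 0.1403 | 0.0127 | 0.1544 |
| [2, 2.5] | 0.1403 | 0.1343 | 0.0116 | 0.1519 |
| [2.5, 3] | 0.1343 | 0.1266 | 0.0103 | 0.1446 |
| [3, 4] | 0.1266 | 0.1111 | 0.0346 | 0.1612 |
| [4, 5] | 0.1111 | 0.0979 | 0.0282 | 0.1393 |

Every entry in the last column is below $0.162$. □

## F. A Selection Procedure for $k$ Alternatives

The three guarantees come from one procedure, which solves only one-alternative stopping problems.

1. Choose the stopping sets. For Theorem 1, use $S_i(0)$. For Theorem 3, compute $m$ from (5) and break ties as in that theorem's proof. For Theorem 4, use (6).
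2. Compute each index $G_i^{S_i}(x_i)$ from (2). If all are zero, stop and do nothing.
3. Take an alternative $i$ with the largest index. If $x_i\in S_i$, implement it. Otherwise run one replication, update $x_i$, and return to Step 2.
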